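# Poisson regression with an unknown level of systematic errors: when can the fit still be tested?

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Bonamente, Chen & Zimmerman for Poisson data either tests the fit at a known level of systematic errors, or estimates that level by assuming that the model is correct. This paper determines how far the two uses can be combined. We consider regular models with a fixed number of parameters, and small independent systematic errors that are at most comparable with the Poisson noise. The logarithm of the error has a known light-tailed shape, and a scale that is only known to lie in an interval.

If the shape is *self-decomposable*, no test can guarantee nontrivial power below an explicit floor of misfit, however large the number $N$ of bins. This covers log-normal errors, and the same bound holds for gamma errors. For every other shape, and a sufficiently narrow interval, the floor disappears: at fixed count and error levels, misfits of order $N^{-1/4}$ are detectable.

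The cost is set by the size $r$ of the first matrix, in a sequence built from the cumulants, that has a negative eigenvalue. Suppose that the preceding matrix is nonsingular, and that the ratio $\tau$ of systematic to Poisson variance vanishes faster than any power of $1/\ln N$. Then the floor persists if $N\tau^{2r}\to0$, and we find the exact limiting minimax power if $N\tau^{2r}\to\infty$. Every integer $r\ge2$ occurs.

*Keywords:* Astrostatistics; Regression; Poisson distribution; Hypothesis tests; Measurement error model

## 1. Introduction: Systematic Errors or a Wrong Model?

A Cash statistic that exceeds its expectation has two possible explanations. The regression model may be wrong, or the counts may be overdispersed by systematic errors.

Bonamente, Chen & Zimmerman (2025, hereafter BCZ) describe the second possibility by a random Poisson mean $M_i$ with relative standard deviation $f$. When $f$ is known, their Sec. 6.1 gives a goodness-of-fit test. When it is not, their Sec. 6.2 estimates $f$ from the fit statistic, and the $p$-value is then 50% by construction. The review by Bonamente (2026) keeps these two uses separate.

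In practice, calibration usually supplies a range for $f$. The residuals also contain more information than the single number $C_{\min}$. It is therefore natural to seek a better statistic, one that lets the data choose $f$ within its range and still tests the model.

We show that the existence of such a statistic depends on the distribution of $M_i$, which plays a minor role when $f$ is known. For gamma and log-normal errors, a wrong model can imitate an increase of $f$ exactly, and a plain dispersion test is essentially the best possible. For uniform errors in the logarithm, it is enough to know their scale within any factor smaller than two. Theorem 1 gives the general criterion, and Theorem 2 gives the exact best power for weak systematics.

Sec. 2 sets up the testing problem. Sec. 3 describes how misfit imitates systematics, and reviews earlier work. Sec. 4 contains the test and the two theorems, Sec. 5 gives examples, and Sec. 6 concludes. The proofs are in the appendices.

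## 2. The Poisson regression with an uncertain level of systematics

### 2.1 The data model

We use the compounded form of the BCZ model (their Sec. 4.1), with independent bins:
$$
y_i\sim\mathrm{Poisson}(M_i),\qquad M_i=\lambda_iS_{\sigma,i},\qquad i=1,\dots,N. \tag{1}
$$
The parent means $\lambda_i\ge0$ are arbitrary. The factors $S_{\sigma,i}$ are independent copies of
$$
S_\sigma=e^{\sigma U-K(\sigma)},\qquad K(z)=\ln \mathrm E\,e^{zU}.
$$
The *shape* $U$ has a known distribution with mean 0, variance 1 and cumulants $\kappa_j$, and $K$ is finite near the origin. The relative systematic error satisfies
$$
f(\sigma)^2=\mathrm{Var}\,S_\sigma=e^{K(2\sigma)-2K(\sigma)}-1=\sigma^2(1+O(\sigma)),
$$
and it increases with $\sigma$. The analyst only knows that
$$
\sigma\in I=[\sigma_0,e^\Delta\sigma_0],\qquad\Delta>0 .
$$
We write $f_t=f(e^t\sigma_0)$, so that $f$ ranges over $[f_0,f_\Delta]$.

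The regression model is $\mu(\theta)=(\mu_i(\theta))$, with $\theta$ in a compact set $\Theta\subset\mathbb R^m$. Let $\|x\|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$. We assume that there are a typical count $\bar\mu$ and a constant $L$ with $L^{-1}\le\mu_i(\theta)/\bar\mu\le L$ and
$$
\frac{|\theta-\theta'|}{L}\le\frac{\|\mu(\theta)-\mu(\theta')\|_2}{\bar\mu}\le\frac{\|\mu(\theta)-\mu(\theta')\|_\infty}{\bar\mu}\le L|\theta-\theta'|. \tag{2}
$$
Examples are constant, linear and log-link models with positive means and a bounded, non-degenerate design. We also assume throughout that
$$
\bar\mu\ge L^{-1},\qquad\tau:=\bar\mu\sigma_0^2\le L. \tag{3}
$$
The number $\tau$ is the ratio of systematic to Poisson variance. Both the low-mean and the large-mean regimes are included.

Limits are taken as $N\to\infty$ with $U,\Delta,L,m$ fixed. The model, $\bar\mu$ and $\sigma_0$ may vary with $N$.

### 2.2 The minimax power

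The *misfit* is the smallest relative r.m.s. error that the model can achieve,
$$
\rho(\lambda)=\min_{\theta\in\Theta}\|\lambda/\mu(\theta)-1\|_2 .
$$
The null hypothesis is $\rho(\lambda)=0$, with any $\sigma\in I$. Fix $\alpha\in(0,1)$. For a sequence $\rho_N>0$, the minimax power is
$$
\beta(\rho_N)=\sup_{\text{tests}}\ \liminf_{N\to\infty}\ \inf_{\rho(\lambda)\ge\rho_N,\ \sigma\in I}P_{\lambda,\sigma}(\text{reject}).
$$
The supremum is over all sequences of possibly randomized tests whose size has limit superior at most $\alpha$. Thus $\beta=\alpha$ means that no test can guarantee more power than one that ignores the data. We write $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. A model for misfit that imitates systematic errors

### 3.1 Misfit as a source of overdispersion

Suppose that $\lambda_i=\mu_i(\theta)W_i$, where the $W_i$ are independent copies of a variable $W$. This misfit is invisible if $WS_\sigma$ has the distribution of $S_{e^t\sigma}$. After taking logarithms, the condition becomes
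$$
e^tU\overset d=U+V\quad\text{for some }V\text{ independent of }U. \tag{4}
$$
A distribution that satisfies (4) for every $t>0$ is called *self-decomposable*, or of Lévy's class $L$ (Sato 1999). The normal, Laplace and logistic distributions are examples.

### 3.2 Review of related results

The closest earlier result is due to Baraud (2004). For Gaussian regression with the variance known up to a relative error $\eta$, he showed that honest confidence balls have a normalized radius of order at least $\max(\sqrt\eta,N^{-1/4})$. Our floor comes from the same confounding of signal and noise, which also underlies deconvolution with an unknown noise level (Matias 2002; Butucea & Matias 2005). The new results here are the converse, which shows that (4) is the only obstruction, and the exact power when (4) fails.

For counts without systematics, Li et al. (2026) calibrate the Cash statistic, and Kipnis (2023) studies sharp minimax constants for testing uniformity. Kania et al. (2025) treat systematics as a deterministic tolerance around the null hypothesis.

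Several of our tools are established. Moment matrices for mixtures were developed by Lindsay (1989). Gauss quadrature and orthogonal expansions for moment-matching lower bounds are surveyed by Wu & Yang (2020).

### 3.3 The order and defect of a distribution

Define the Hankel matrices
$$
\Gamma_k=\big[(i+j)\,\kappa_{i+j}\big]_{i,j=1}^k .
$$
The shape $U$ is self-decomposable exactly when all of them are positive semidefinite (Lemma 1). This is a moment form of a classical characterization (Jurek & Vervaat 1983). Its analogue for free cumulants appears in Hasebe, Sakuma & Thorbjørnsen (2019).

For any other shape, let the **order** $r$ be the first $k$ for which $\Gamma_k$ has a negative eigenvalue. Since $\Gamma_1=(2)$, we have $r\ge2$. We call $U$ *nonsingular* if $\det\Gamma_{r-1}\ne0$, and then define its **defect**
$$
d=-\det\Gamma_r/\det\Gamma_{r-1}>0 .
$$
For a nonsingular shape and small $t$, a misfit can imitate an increase of $\ln\sigma$ by $t$ in the first $2r-1$ moments. It must then overshoot moment $2r$ by at least about $t\,d\,\sigma^{2r}$. The optimal test looks for this excess.

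## 4. The goodness-of-fit test and its limits

### 4.1 The test statistics

Let $h_j(y;\mu)$ be the Charlier polynomials, defined by
$$
\sum_{j\ge0}h_j(y;\mu)\frac{z^j}{j!}=e^{-z}(1+z/\mu)^y. \tag{5}
$$
For example, $h_2=((y-\mu)^2-y)/\mu^2$. Fix an integer $k\ge1$. For a candidate pair $(\theta,\sigma')\in\Theta\times I$, put
$$
T_j^\pi=\sum_i\pi_i\,h_j(y_i;\mu_i(\theta))-\mathrm E(S_{\sigma'}-1)^j .
$$
We use two sets of weights, $\pi_i^{0}=1/N$ and $\pi_i^{1}=\mu_i(\theta)^{2k}/\sum_l\mu_l(\theta)^{2k}$. With $p=2k(m+3)$ and thresholds $A,B\ge1$, consider the following conditions.

- **(i)** $\|y-\mu(\theta)\|_p\le B\sqrt{\bar\mu}$.
- **(ii)** $|T_j^\pi|\le A\,(N\bar\mu^j)^{-1/2}$ for $1\le j\le2k$ and both sets of weights.
- **(iii)** $T_*:=T_{2k}^{\pi^1}\big(\sum_i\mu_i(\theta)^{2k}/(2k)!\big)^{1/2}\le z_\alpha$.

The *basic test* accepts the model if some pair satisfies (i) and (ii), where $A$ and $B$ are large constants. The *sharp test* uses $k=r$ and $A=\tau^{-1/4}$, and accepts if some pair satisfies all three conditions.

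### 4.2 The floor and its converse

**Theorem 1.** *In the setting of Sec. 2, there is $\sigma_*=\sigma_*(U,\Delta,m)>0$ such that the following statements hold when $\sigma_0\le\sigma_*$.*

*(a) If (4) holds for some $t\in(0,\Delta]$, then*
$$
\beta(c\rho_t)=\alpha\quad\text{for every }c\in(0,1),\qquad\text{where }\rho_t^2=\frac{f_t^2-f_0^2}{1+f_t^2}.
$$

*(b) If (4) fails for every $t\in(0,\Delta]$, there is an integer $k=k(U,\Delta)$ with the following property. For each $\varepsilon>0$ there is a constant $C$ such that*
$$
\beta(\rho_N)\ge1-\varepsilon\quad\text{for }\rho_N^2=\frac{C\sigma_0^2}{\tau^{k}\sqrt N}.
$$

*(c) For every shape and each $\varepsilon>0$, there is a constant $C$ such that*
$$
\beta(\rho_N)\ge1-\varepsilon\quad\text{for }\rho_N^2=f_\Delta^2-f_0^2+\frac{C}{\bar\mu\sqrt N}.
$$

*The conclusion of (a), with $t=\Delta$, also holds for gamma-distributed $M_i$ with $f\in[f_0,f_\Delta]$, when $f_\Delta\le1$ and the ratio $f_\Delta/f_0>1$ is fixed.*

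For self-decomposable shapes, (a) and (c) locate the floor of $\rho^2$ at $f_\Delta^2-f_0^2$, within a factor $1+f_\Delta^2$. Part (c) is attained by the basic test with $k=1$, which is a dispersion test.

For every other shape, Lemma 1 and continuity show that (b) applies once $\Delta$ is small enough. At fixed $\bar\mu$ and $\sigma_0$, the detectable misfit then decreases as $N^{-1/4}$, as it does for a dispersion test with known $f$.

### 4.3 Asymptotic power for weak systematics

**Theorem 2.** *Let $U$ be nonsingular, with order $r$ and defect $d$, and let $\Delta_*(U)>0$ be as in Appendix B.1. In the setting of Sec. 2, suppose that $\Delta<\Delta_*$ and that $\tau(\ln N)^a\to0$ for every $a>0$. Put*
$$
Q=\min_{\theta\in\Theta}\sum_{i=1}^N\big(\sigma_0^2\mu_i(\theta)\big)^{2r}\asymp N\tau^{2r}.
$$

*(a) If $Q\to0$, then $\beta(c\rho_\Delta)=\alpha$ for every $c\in(0,1)$.*

*(b) If $Q\to\infty$ and $\rho_N^2=\gamma\sigma_0^2/\sqrt Q$ with $\gamma>0$ fixed, then*
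$$
\beta(\rho_N)=\Phi\left(\frac{\gamma\,d}{2\sqrt{(2r)!}}-z_\alpha\right), \tag{6}
$$
*and the sharp test attains this value.*

For example, let $\tau=N^{-a}$. The full floor remains when $a>1/(2r)$, and it disappears when $0<a<1/(2r)$. In the second case, the smallest detectable $\rho^2$ exceeds the known-$f$ scale $1/(\bar\mu\sqrt N)$ by a factor of order $\tau^{1-r}$.

## 5. Examples and applications

### 5.1 Distributions for the systematic errors

**Order two.** Since $\det\Gamma_2=8\kappa_4-9\kappa_3^2$, we have
$$
r=2\iff\mathrm{kurt}(U)<3+\tfrac98\,\mathrm{skew}(U)^2,\qquad d=\tfrac92\kappa_3^2-4\kappa_4 .
$$
All such shapes are nonsingular.

**The uniform distribution.** Here $\kappa_3=0$ and $\kappa_4=-6/5$, so $r=2$ and $d=24/5$. In the notation of Appendix B.1, at $\sigma=0$,
$$
w_2=e^{2t}-1,\qquad w_3=0,\qquad w_4-w_2^2=\tfrac45(e^{2t}-1)(e^{2t}-4).
$$
Hence $\Delta_*=\ln2$, and (4) fails for $0<t<\ln2$. At $t=\ln2$ it holds, with $V=\pm\sqrt3$ equally likely. The fit is therefore testable without a floor, in the sense of Theorem 1, exactly when $e^\Delta<2$.

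**Occasional miscalibration.** Let $U=\pm\sqrt u$ with probability $1/(2u)$ each, and $U=0$ otherwise, where $u>3$. Then $\kappa_4=u-3>0$ and $\kappa_6=u^2-15u+30$. This gives $r=3$ and $d=8\kappa_4^2-6\kappa_6=2u^2+42u-108$.

**Every order occurs.** For $n\ge2$, let $U+1$ follow the $n$-point Gauss–Laguerre quadrature rule. Its first $2n-1$ moments equal those of the unit exponential distribution, and the next is smaller by $(n!)^2$. Thus $\Gamma_n$ is the matrix $[(i+j)!]$ with its last diagonal entry reduced by $2n(n!)^2$.

The unreduced matrix is the positive definite moment matrix of $x^2e^{-x}$ on $(0,\infty)$. Its last pivot is $(n-1)!(n+1)!$, the squared norm of the corresponding monic Laguerre polynomial. Therefore $U$ is nonsingular, with
$$
r=n,\qquad d=2n(n!)^2-(n-1)!(n+1)!>0 .
$$

### 5.2 The case study of 1ES 1553+113

The spectrum analysed by BCZ has $N=1526$ and $\bar\mu\simeq740$. They examine $f=0.010$, for which the fit is rejected, and the estimate $f=0.018$.

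For gamma or log-normal errors, consider two explanations of such data. One is a correct model with 1.8% systematics. The other is 1.0% systematics together with a suitably distributed misfit of about 1.5% r.m.s. By Appendix B.4, the two give exactly the same distribution of the counts, at every $N$.

For uniform errors, the ratio 1.8 is below the critical factor of two. However, $Q\simeq0.05$, which points to the regime of Theorem 2(a). This comparison is only indicative, since that theorem is asymptotic.

## 6. Discussion and Conclusions

The choice between estimating $f$ and testing the fit cannot be removed by a better statistic when the errors are gamma, or self-decomposable in the logarithm. For every other shape in the setting of Sec. 2, higher moments remove it once the errors are small and their range is narrow enough. Under the conditions of Theorem 2, this takes of order $\tau^{-2r}$ bins, and (6) is the best possible power.

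The positive results rely on independent bins and on a known shape, which enters the test through $2k$ moments of $S_\sigma$. We have not determined the exact power for singular shapes or for fixed $\tau$, and we have not studied the finite-sample accuracy of (6).

## Appendix A. Reference formulas and standard results

In the appendices, $c$ and $C$ are positive constants that may depend on $U,\Delta,L,m,\alpha,\gamma,\varepsilon$. They do not depend on $N$ or on the parent means.

### A.1 Charlier polynomials

Let $y\sim\mathrm{Poisson}(\mu s)$. The generating function (5) gives
$$
\mathrm E\,h_j=(s-1)^j,\qquad\mu^j\,\mathrm E\,h_j^2=\sum_{l=0}^j\binom jl^2l!\,s^l\,[\mu(s-1)^2]^{j-l}, \tag{A1}
$$
$$
\mu h_{j+1}=(y-\mu-j)h_j-jh_{j-1}. \tag{A2}
$$
The functions $e_j=\mu^{j/2}h_j/\sqrt{j!}$ are orthonormal under $\mathrm{Poisson}(\mu)$. The density of $\mathrm{Poisson}(\mu s)$ with respect to that law is
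$$
s^ye^{-\mu(s-1)}=\sum_{j\ge0}\frac{[\sqrt\mu\,(s-1)]^j}{\sqrt{j!}}\,e_j(y). \tag{A3}
$$
For fixed $b\ge2$ and small $\sigma$, conditioning on $M_i$ in (1) gives
$$
\mathrm E|y_i-\lambda_i|^b\le C(1+\lambda_i+\sigma^2\lambda_i^2)^{b/2}. \tag{A4}
$$

### A.2 Standard results

**Hamburger's theorem** (Akhiezer 1965). A real sequence whose Hankel matrices are all positive semidefinite is the moment sequence of a finite measure on $\mathbb R$.

**Gauss quadrature** (Akhiezer 1965). Let $\mathcal L$ be a linear functional with $\mathcal L[1]=1$ that is positive on squares of nonzero polynomials of degree below $r$. Let $q$ be monic of degree $r$ and $\mathcal L$-orthogonal to those polynomials. Then the zeros of $q$ are real, and they support a probability law that agrees with $\mathcal L$ up to degree $2r-1$.

**Marcinkiewicz–Zygmund inequality.** For independent centred $\zeta_i$ and $b\ge2$, we have $\mathrm E|N^{-1/2}\sum\zeta_i|^b\le C_bN^{-1}\sum\mathrm E|\zeta_i|^b$.

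**Chaining** (van der Vaart & Wellner 1996, Sec. 2.2). Let $\xi$ be a continuous process on a subset of $\mathbb R^m$ of diameter $\delta$. If $\|\xi(u)-\xi(v)\|_{L^b}\le|u-v|$ for some $b>m$, then $\|\sup_{u,v}|\xi(u)-\xi(v)|\|_{L^b}\le C_{b,m}\delta$.

**Local asymptotic normality** (van der Vaart 1998, Chs. 6, 7 and 15). Let $dP_1/dP_0=\prod(1+\ell_i)$, with the $\ell_i$ independent and centred under $P_0$. Suppose that $\sum\mathrm E_0\ell_i^2\to\omega^2$, and that $\sum\mathrm E_0\ell_i^2\mathbf 1\{|\ell_i|>\delta\}\to0$ for each $\delta>0$. Then the log-likelihood ratio tends to $N(-\omega^2/2,\omega^2)$ under $P_0$, and tests of asymptotic level $\alpha$ have limiting power at most $\Phi(\omega-z_\alpha)$.

## Appendix B. Moments of the misfit and the lower bounds

### B.1 The moments required for imitation

Define a linear functional on polynomials in $x$, up to any fixed degree and for small $\sigma$, by
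$$
\mathcal L_{\sigma,t}[(1+\sigma x)^l]=\mathrm E\,S_{e^t\sigma}^l\big/\mathrm E\,S_\sigma^l,\qquad w_j(\sigma,t)=\mathcal L_{\sigma,t}[x^j].
$$
If an imitating $W$ exists, the $w_j$ are the moments of $(W-1)/\sigma$. In all cases,
$$
w_1=0,\qquad\sigma^2w_2=\frac{f(e^t\sigma)^2-f(\sigma)^2}{1+f(\sigma)^2}. \tag{B1}
$$
Let $G(z)=\exp\{K(e^tz)-K(z)-z[K(e^t\sigma)-K(\sigma)]/\sigma\}$. The defining ratio equals $G(l\sigma)$, so $w_j$ is a scaled finite difference of $G$:
$$
w_j=\int_{[0,1]^j}G^{(j)}\big(\sigma(u_1+\dots+u_j)\big)\,du .
$$
Thus $w_j$ extends smoothly to $\sigma=0$, where $G(z)=e^{K(e^tz)-K(z)}$ and $w_j=G^{(j)}(0)$. For $j\ge1$ we have $w_j(\sigma,0)=0$ and $\partial_tw_j(0,0)=j\kappa_j$. Consequently
$$
\Gamma_k(\sigma,t)=\big[(w_{i+j}-w_iw_j)/t\big]_{i,j=1}^k
$$
extends continuously to $t=0$, and $\Gamma_k(0,0)=\Gamma_k$. For $q(x)=\sum_{j=1}^kq_j(x^j-w_j)$,
$$
\mathcal L_{\sigma,t}[q^2]=t\,\mathbf q^{\mathsf T}\Gamma_k(\sigma,t)\,\mathbf q. \tag{B2}
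$$

**Lemma 1.** *For $t>0$, (4) holds if and only if all $\Gamma_k(0,t)$ are positive semidefinite. The shape is self-decomposable if and only if all $\Gamma_k$ are positive semidefinite.*

*Proof.* Under (4), $t\Gamma_k(0,t)$ is the covariance matrix of $(V,\dots,V^k)$. This proves the first necessity, and letting $t\downarrow0$ proves the second.

Conversely, suppose that all $\Gamma_k(0,t)$ are positive semidefinite for some $t>0$. By Schur complements, so are the Hankel matrices of $w_j(0,t)$. Hamburger's theorem provides $V$ with these moments. Since $G$ is analytic near 0, we have $\mathrm E\,e^{zV}=G(z)$ there, which gives (4).

If all $\Gamma_k$ are positive semidefinite, there is a finite measure $\nu$ with moments $(j+2)\kappa_{j+2}$, $j\ge0$. By analyticity, near 0,
$$
zK'(z)=\int(e^{zx}-1-zx)\,x^{-2}\,\nu(dx).
$$
Then $K(e^tz)-K(z)=\int_0^te^uzK'(e^uz)\,du$ has the same form with another finite measure. By Kolmogorov's representation, it is the cumulant function of an infinitely divisible law. So (4) holds for every $t>0$. ∎

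For nonsingular $U$, let $\Delta_*$ be the supremum of those $\Delta$ for which $\Gamma_{r-1}(0,t)$ is positive definite and $\det\Gamma_r(0,t)<0$ on $[0,\Delta]$. It is positive by continuity.

Let $0<t\le\Delta<\Delta_*$ and let $\sigma$ be small. Choose $\mathbf q$ with $q_r=1$ so that the first $r-1$ entries of $\Gamma_r(\sigma,t)\mathbf q$ vanish. The resulting monic polynomial $q_{\sigma,t}$ has uniformly bounded coefficients, and it is $\mathcal L_{\sigma,t}$-orthogonal to lower degrees. By (B2),
$$
\mathcal L_{\sigma,t}[q_{\sigma,t}^2]=-t\,d(\sigma,t),\qquad d(\sigma,t)=-\frac{\det\Gamma_r(\sigma,t)}{\det\Gamma_{r-1}(\sigma,t)}\in[c,C]. \tag{B3}
$$
Also $w_2/t\in[c,C]$. As $(\sigma,t)\to(0,0)$, we have $d(\sigma,t)\to d$ and $w_2/t\to2$.

### B.2 Comparison of moments

Let $W=1+\sigma X$ be independent of $S_\sigma$, and define
$$
D_j=\sigma^{-j}\big\{\mathrm E(WS_\sigma-1)^j-\mathrm E(S_{e^t\sigma}-1)^j\big\}.
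$$
Write $(WS_\sigma-1)/\sigma=XS_\sigma+(S_\sigma-1)/\sigma$ and expand the first expectation. Replacing each $\mathrm EX^l$ by $w_l$ turns it into the second. Hence
$$
D_j=\sum_{l=1}^ja_{jl}(\mathrm EX^l-w_l),\qquad a_{jl}=\binom jl\mathrm E\Big[S_\sigma^l\Big(\frac{S_\sigma-1}\sigma\Big)^{j-l}\Big]. \tag{B4}
$$
The coefficients are bounded, and $1\le a_{jj}=1+O(\sigma^2)$. We may therefore invert this triangular system. For a polynomial $P$ of degree $n$, with bounded coefficients and leading coefficient $P_n$, this gives
$$
\mathrm EP(X)=\mathcal L_{\sigma,t}[P]+P_nD_n/a_{nn}+O\Big(\sum_{j<n}|D_j|\Big). \tag{B5}
$$

### B.3 Refitting does not remove a random misfit

**Lemma 2.** *Let $W_i\ge0$ be i.i.d. with mean 1, variance $0<v\le C$ and $\mathrm E(W_i-1)^4=o(Nv^2)$. If $\lambda_i=\mu_i(\theta_0)W_i$, then $\rho(\lambda)^2\ge(1-o_P(1))\,v/(1+v)$.*

*Proof.* Put $\phi_i=\mu_i(\theta_0)/\mu_i(\theta)$ and $J(\theta)=\|W\phi-1\|_2$. With probability tending to one, $\|W-1\|_2^2\le2v$. On that event, (2) shows that $J$ is $C$-Lipschitz, and that $J(\theta)\ge\sqrt v$ whenever $|\theta-\theta_0|>C\sqrt v$.

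For fixed $\delta>0$, the remaining parameters have a $\delta\sqrt v$-net of bounded size. At a point of the net, $|\phi_i-1|\le C\sqrt v$ for all $i$, so $\mathrm{Var}\,J^2=o(v^2)$. Moreover,
$$
\mathrm E(W_i\phi_i-1)^2=v\phi_i^2+(\phi_i-1)^2\ge v/(1+v).
$$
Apply Chebyshev's inequality on the net, and let $\delta\downarrow0$. ∎

### B.4 Proof of Theorem 1(a)

Take $W=e^{\sigma_0V}/\mathrm Ee^{\sigma_0V}$, with $V$ as in (4). Then $WS_{\sigma_0}\overset d=S_{e^t\sigma_0}$. Draw $\lambda$ as in Lemma 2 and use the scale $\sigma_0$. Averaged over $\lambda$, the data have exactly the null distribution with parameters $(\theta_0,e^t\sigma_0)$. The average rejection probability of any test is therefore at most its size.

Here $\mathrm E(W-1)^j=\sigma_0^jw_j$, so $W$ has bounded kurtosis. By (B1), $v/(1+v)=\rho_t^2$. Lemma 2 gives $\rho(\lambda)\ge c\rho_t$ with probability tending to one, for any fixed $c<1$. Hence $\beta(c\rho_t)\le\alpha$. The reverse inequality is attained by ignoring the data.

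For gamma errors, let $n_0=f_0^{-2}$ and $n_1=f_\Delta^{-2}$ be the two shape parameters. Take $W$ to be $n_0/n_1$ times a $\mathrm{Beta}(n_1,n_0-n_1)$ variable. By the beta–gamma identity, multiplication by $W$ turns a unit-mean gamma variable of shape $n_0$ into one of shape $n_1$. Both beta parameters are bounded away from zero, so $W$ has bounded kurtosis. The same argument applies. ∎

### B.5 Lower bounds in Theorem 2

Let $\theta_0$ attain $Q$, and write $\mu_i=\mu_i(\theta_0)$ and $\tau_i=\sigma_0^2\mu_i$. By (3), $\sigma_0^2\le L\tau\to0$. In case (a), put $t=\Delta$ and $\omega=0$. In case (b), fix $\gamma'>\gamma$ and put
$$
t=\frac{\gamma'}{2\sqrt Q},\qquad\omega=\frac{\gamma'd}{2\sqrt{(2r)!}} .
$$

**The misfit.** Let $X$ follow the $r$-point Gauss rule for $\mathcal L_{\sigma_0,t}$, which exists by (B2). Its values are the zeros of $q_{\sigma_0,t}$, so $|X|\le C$. Also $\mathrm EX=0$ and $\mathrm EX^2=w_2\asymp t$.

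For large $N$, the variable $W=1+\sigma_0X$ is positive, and its kurtosis is $O(1/t)=o(N)$. By Lemma 2, the means $\lambda_i=\mu_iW_i$ belong to the stated alternative with probability tending to one. Since $q_{\sigma_0,t}(X)=0$, equations (B3) and (B4) give
$$
D_j=0\quad(j<2r),\qquad D_{2r}=(1+o(1))\,t\,d(\sigma_0,t). \tag{B6}
$$
It remains to bound the power for testing two product laws. Under $P_0$ the Poisson means are $\mu_iS_{e^t\sigma_0,i}$, and under $P_1$ they are $\mu_iW_iS_{\sigma_0,i}$.

**Truncation.** Choose $R=C\ln N$ with $P(|U|>R)\le N^{-4}$. Replace $U$ by $U\mathbf 1\{|U|\le R\}$, keeping $K$ unchanged, and mark the resulting quantities with a tilde. Each product law changes by at most $N^{-3}$ in total variation. By the Cauchy–Schwarz inequality, $\tilde D_j=D_j+O(N^{-2})$ for $j\le2r$.

Let $Y_u=(\tilde S_{e^u\sigma_0}-1)/\sigma_0$. Since $\sigma_0R\to0$, we have $|Y_0|,|Y_t|\le CR$ and $|Y_t-Y_0|\le CRt$. Because $\mathrm EX=0$,
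$$
\tilde D_j=\mathrm E(Y_0^j-Y_t^j)+\sum_{l=2}^j\binom jl\,\mathrm EX^l\;\mathrm E\big[\tilde S_{\sigma_0}^lY_0^{j-l}\big].
$$
Now $|\mathrm EX^l|\le tC^l$ for $l\ge2$. It follows that $|\tilde D_j|\le t(CR)^j$ for every $j$, with $C$ independent of $j$.

**The likelihood ratio.** Let $g_{0i}$ and $g_{1i}$ be the densities of the truncated laws of $y_i$ with respect to $\mathrm{Poisson}(\mu_i)$. By (A3),
$$
g_{1i}-g_{0i}=\sum_{j\ge1}\tilde D_j\tau_i^{j/2}e_j/\sqrt{j!}.
$$
The terms with $j>2r$ have total $L^2$ norm at most $t(CR\sqrt\tau)^{2r+1}$. This is $o(N^{-1/2})$, because $t\sqrt Q$ is bounded and $R^{2r+1}\sqrt\tau\to0$. Thus, in $L^2$ and uniformly in $i$,
$$
\sqrt N(g_{1i}-g_{0i})=\omega_ie_{2r}+o(1),\qquad\omega_i=\sqrt N\,D_{2r}\tau_i^r/\sqrt{(2r)!}. \tag{B7}
$$
By (B6), the $\omega_i$ are bounded and $N^{-1}\sum\omega_i^2\to\omega^2$. Expansion (A3) also gives $g_{0i}\to1$ in $L^2$, uniformly in $i$.

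We next show that $g_{0i}\ge c$. The shape $U$ gives positive probability to a compact interval in $(0,\infty)$, and to one in $(-\infty,0)$. For large $N$, the factor $s=\tilde S_{e^t\sigma_0}$ is above 1 on the first interval and below 1 on the second, with $|s-1|\le C\sigma_0$. For any $y$, choose the interval on which $(y-\mu_i)\ln s\ge0$. There,
$$
s^ye^{-\mu_i(s-1)}\ge e^{\mu_i(\ln s-s+1)}\ge e^{-C\tau},
$$
which proves the bound.

By (A2), $e_{2r}$ has a bounded fourth moment. So (B7) shows that the variables $N(g_{1i}-g_{0i})^2$ are asymptotically uniformly integrable. Put $\ell_i=g_{1i}/g_{0i}-1$. Since $1/g_{0i}$ is bounded and tends to 1 in probability, we obtain, uniformly in $i$ and for each $\delta>0$,
$$
N\,\mathrm E_0\ell_i^2=\omega_i^2+o(1),\qquad N\,\mathrm E_0\ell_i^2\mathbf 1\{|\ell_i|>\delta\}\to0 .
$$
Local asymptotic normality bounds the power by $\Phi(\omega-z_\alpha)$. This proves (a). Letting $\gamma'\downarrow\gamma$ shows that no test exceeds (6). ∎

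## Appendix C. Size and power of the tests

### C.1 Fluctuations of the statistics

Put $\xi_j^\pi(\theta)=(N\bar\mu^j)^{1/2}(T_j^\pi-\mathrm ET_j^\pi)$, which does not depend on $\sigma'$. Expectations of the statistics are always taken with the candidate pair held fixed.

**Lemma 3.** *Fix $k$, $B$ and $\varepsilon>0$. Let $\sigma_0$ be below a sufficiently small constant depending on $U,\Delta,k,m$. Consider any sequence of parent values $(\lambda,\sigma)$ with $\sigma\in I$.*

*(a) There are non-random sets $\Theta_1\subset\Theta$ such that, with probability at least $1-\varepsilon$, every $\theta$ satisfying (i) lies in $\Theta_1$, and $\sup_{\Theta_1}|\xi_j^\pi|\le C$ for $j\le2k$ and both sets of weights.*

*(b) Suppose that $\tau\to0$ and $\eta_N\to0$, and let $\Theta_2=\{\theta\in\Theta_1:\|\lambda-\mu(\theta)\|_2\le\eta_N\sqrt{\bar\mu}\}$. Along those $N$ for which $\Theta_2$ is non-empty, there are variables $Z_N\overset d\to N(0,1)$ with $\sup_{\Theta_2}|T_*-\mathrm ET_*-Z_N|\to0$ in probability.*

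*Proof.* (a) The variables $\ln S_\sigma$ are tight. Hence there are $c$ and $\lambda_*$ such that $P(y_i<c\lambda_i)\le\varepsilon/2$ whenever $\lambda_i\ge\lambda_*$. By Markov's inequality, with probability at least $1-\varepsilon$, the bins with $y_i<c\lambda_i$ contribute at most half of $\sum_{\lambda_i\ge\lambda_*}\lambda_i^p$. On that event, $\|\lambda\|_p\le C(1+\|y\|_p)$.

Condition (i) implies $\|y\|_p\le C\bar\mu$. We may therefore take $\Theta_1=\emptyset$ if $\|\lambda\|_p>C_1\bar\mu$, for a large constant $C_1\ge L$.

Otherwise, (3) and (A4) give $\mathrm E\|y-\lambda\|_p^p\le C\bar\mu^{p/2}$. For a large constant $C_2$, the set
$$
\Theta_1=\{\theta:\|\lambda-\mu(\theta)\|_p\le C_2\sqrt{\bar\mu}\}
$$
then contains every $\theta$ satisfying (i), with probability at least $1-\varepsilon/2$. By (2), its diameter is at most $C/\sqrt{\bar\mu}$. Assume that it is non-empty, and fix $\theta_1\in\Theta_1$.

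Let $z_i(\theta)=(y_i-\mu_i(\theta))/\sqrt{\bar\mu}$ and $F_i=(1+|z_i(\theta_1)|)^{2k}$. With $b=m+3$, we have $N^{-1}\sum\mathrm EF_i^b\le C$. By (A2), $\bar\mu^{j/2}h_j$ is a fixed polynomial in $z_i$, $\bar\mu/\mu_i$ and $\bar\mu^{-1/2}$, of degree $j$ in $z_i$. The factors $N\pi_i$ are bounded and Lipschitz in $\theta$. So on $\Theta_1$, the variables $\zeta_i=N\pi_i\bar\mu^{j/2}h_j$ satisfy
$$
|\zeta_i(\theta)|\le CF_i,\qquad|\zeta_i(\theta)-\zeta_i(\theta')|\le CF_i\sqrt{\bar\mu}\,|\theta-\theta'|.
$$
Now $\xi_j^\pi=N^{-1/2}\sum(\zeta_i-\mathrm E\zeta_i)$. The Marcinkiewicz–Zygmund inequality bounds $\xi_j^\pi(\theta_1)$ in $L^b$. Together with chaining, it also shows that the oscillation over any subset of diameter $\delta/\sqrt{\bar\mu}$ has $L^b$ norm at most $C\delta$. Markov's inequality completes (a).

(b) The same estimates hold for $T_*-\mathrm ET_*$, which is $\xi_{2k}^{\pi^1}$ times a bounded Lipschitz function. The diameter of $\Theta_2$ is at most $2L\eta_N/\sqrt{\bar\mu}$, so the oscillation there tends to zero in probability. Let $Z_N$ be the value at one non-random point of $\Theta_2$.

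At that point, put $u_i=(M_i-\mu_i)/\sqrt{\mu_i}$. Then
$$
N^{-1}\sum\mathrm Eu_i^2\le C(\eta_N^2+\tau)\to0,\qquad N^{-1}\sum\mathrm E|u_i|^p\le C .
$$
Since $p>4k$, Hölder's inequality gives $N^{-1}\sum\mathrm E|u_i|^a\to0$ for $0<a\le4k$. By (A1),
$$
\mathrm{Var}\,Z_N=\sum_i\pi_i^1\,\mu_i^{2k}\,\mathrm{Var}\,h_{2k}(y_i;\mu_i)\big/(2k)!\ \to\ 1 .
$$
Lyapunov's theorem applies with exponent $b>2$. ∎

### C.2 Size

Under the null hypothesis, check the conditions at the parent pair $(\theta,\sigma)$.

- Condition (i) fails with probability $O(1/N)$ for a large constant $B$, by Chebyshev's inequality and (A4) with exponent $2p$.
- Condition (ii) fails with probability at most $C/A^2$. Indeed, by (A1), $T_j^\pi$ has mean zero and variance at most $C/(N\bar\mu^j)$.
- When $\tau\to0$, condition (iii) fails with limiting probability $\alpha$, by Lemma 3(b).

These statements hold along every sequence of null parameters. Hence the basic test with large $A$, and the sharp test, have asymptotic level $\alpha$.

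### C.3 Proof of Theorem 1(b) and (c)

Work on the event in Lemma 3(a), and suppose that a pair $(\theta,\sigma')$ satisfies (i) and (ii). Put $t=\ln(\sigma'/\sigma)\in[-\Delta,\Delta]$.

Apply Appendix B.2 to the variable $W=1+\sigma X$ that equals $\lambda_i/\mu_i(\theta)$ with probability $\pi_i$. By (A1), $\mathrm ET_j^\pi=\sigma^jD_j$. Therefore, for both sets of weights,
$$
|D_j|\le CA\,N^{-1/2}\tau^{-j/2},\qquad j\le2k. \tag{C1}
$$
Equation (B5), with uniform weights and $P(x)=x^2$, now gives
$$
\rho(\lambda)^2\le\|\lambda/\mu(\theta)-1\|_2^2\le\sigma^2w_2(\sigma,t)+\frac{CA}{\bar\mu\sqrt N}. \tag{C2}
$$
By (B1), $\sigma^2w_2\le f_\Delta^2-f_0^2$. A larger misfit than (C2) allows is rejected on an event of probability at least $1-\varepsilon$. This proves (c), with $k=1$.

Under the hypothesis of (b), Lemma 1 gives for each $t\in[0,\Delta]$ a vector on which some $\Gamma_j(0,t)$ is negative. By continuity and compactness, finitely many of these vectors serve for all $t\in[0,\Delta]$ and all sufficiently small $\sigma$, with quadratic form at most $-c$. Let $k$ be the largest of their lengths.

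If $t>0$, equations (B2), (B5) and (C1) give, for one of the corresponding polynomials,
$$
0\le\mathrm E\,q(X)^2\le-ct+CA\,N^{-1/2}\tau^{-k}.
$$
Hence $w_2\le Ct\le CA\,N^{-1/2}\tau^{-k}$. If $t\le0$, then $w_2\le0$. In both cases (C2) and (3) give $\rho(\lambda)^2\le CA\sigma_0^2\tau^{-k}N^{-1/2}$, which proves (b). ∎

### C.4 The sharp test attains (6)

Take any sequence of alternatives with $\rho(\lambda)^2\ge\gamma\sigma_0^2/\sqrt Q$. Work on the event in Lemma 3(a), and suppose that a pair satisfies (i)–(iii). The $o(1)$ terms below are uniform over such pairs.

By (C2), $\theta$ lies in $\Theta_2$ with $\eta_N^2=C(\tau+AN^{-1/2})$. This tends to zero, because $A=\tau^{-1/4}$ and $N\tau^{2r}\to\infty$. Since $r\ge2$, the last term in (C2) is $o(\sigma_0^2/\sqrt Q)$. Therefore
$$
\sigma^2w_2(\sigma,t)\ge(\gamma-o(1))\,\sigma_0^2/\sqrt Q, \tag{C3}
$$
and in particular $t>0$.

Now use the weights $\pi^1$. Put $Q'=\sum_i(\sigma^2\mu_i(\theta))^{2r}$, so that
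$$
(\sigma/\sigma_0)^{4r}Q\le Q'\le CQ,\qquad\mathrm ET_*=D_{2r}\sqrt{Q'/(2r)!}.
$$
By (C1), each $D_j$ with $j<2r$ is $O(A\tau^{1/2}Q^{-1/2})=o(Q^{-1/2})$. Apply (B5) to the non-negative polynomial $q_{\sigma,t}^2$, and use (B3) and $a_{2r,2r}\ge1$. The result is
$$
\mathrm ET_*\ge t\,d(\sigma,t)\sqrt{Q'/(2r)!}-o(1). \tag{C4}
$$

Condition (iii) and Lemma 3(a) give $\mathrm ET_*\le C$. So (C4) forces $t=O(Q^{-1/2})\to0$, and therefore $d(\sigma,t)\to d$ and $w_2/t\to2$. Combining (C3) and (C4), with $\sigma\ge\sigma_0$, we obtain
$$
\mathrm ET_*\ge\omega-o(1),\qquad\omega=\frac{\gamma d}{2\sqrt{(2r)!}} .
$$
By Lemma 3(b), condition (iii) now requires $Z_N\le z_\alpha-\omega+o_P(1)$. The probability of acceptance thus has limit superior at most $\varepsilon+\Phi(z_\alpha-\omega)$.

Both $\varepsilon$ and the sequence of alternatives were arbitrary, so the guaranteed power is at least $\Phi(\omega-z_\alpha)$. Together with Appendix B.5, this proves Theorem 2. ∎

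## References

- Akhiezer, N. I. 1965, *The Classical Moment Problem* (Oliver & Boyd)
- Baraud, Y. 2004, Ann. Statist., 32, 528
- Bonamente, M. 2026, arXiv:2604.20632
- Bonamente, M., Chen, Y., & Zimmerman, D. 2025, ApJ, 980, 139 (arXiv:2407.12132)
- Butucea, C., & Matias, C. 2005, Bernoulli, 11, 309
- Hasebe, T., Sakuma, N., & Thorbjørnsen, S. 2019, Int. Math. Res. Not., 2019(6), 1758
- Jurek, Z. J., & Vervaat, W. 1983, Z. Wahrsch. Verw. Gebiete, 62, 247
- Kania, L., Manole, T., Wasserman, L., & Balakrishnan, S. 2025, "Testing imprecise hypotheses", preprint
- Kipnis, A. 2023, arXiv:2305.18111
- Li, X., Chen, Y., Meng, X., et al. 2026, "Making high-order asymptotics practical: correcting goodness-of-fit test for astronomical count data", preprint
- Lindsay, B. G. 1989, Ann. Statist., 17, 722
- Matias, C. 2002, ESAIM Probab. Stat., 6, 271
- Sato, K. 1999, *Lévy Processes and Infinitely Divisible Distributions* (Cambridge Univ. Press)
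- van der Vaart, A. W. 1998, *Asymptotic Statistics* (Cambridge Univ. Press)
- van der Vaart, A. W., & Wellner, J. A. 1996, *Weak Convergence and Empirical Processes* (Springer)
- Wu, Y., & Yang, P. 2020, "Polynomial methods in statistical inference: theory and practice", Found. Trends Commun. Inf. Theory, 17, 402
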